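\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\En}{\mathcal{E}}
\newcommand{\Cd}{\mathcal{C}}
\newcommand{\Vz}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hL}{\widehat{\Lambda}}
\newcommand{\tL}{\widetilde{\Lambda}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\Fit}{\mathrm{Fit}}

\title[Effective conductance and learning from free fields]{Effective Conductance Governs the Sample Complexity of Learning a Network from its Gaussian Free Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

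\begin{document}

\begin{abstract}
We study the recovery of a network on $d$ vertices from independent samples of its Gaussian free field, with an unknown mass that is the same at all vertices. Let $K$ be the largest effective conductance between two vertices. For every connected unweighted graph, exact recovery with error probability $d^{-2}$ takes $\Theta(K^2\log d)$ samples. One polynomial-time estimator attains this bound on all graphs, and a smaller order of samples cannot even separate the graph from some graph that differs from it in one edge. For real weights, let $\Gamma$ be the largest ratio of an effective conductance at a vertex to the weight of an edge at that vertex. We recover the edge set from $O(\Gamma^{18}\log^2 d)$ samples in polynomial time, and estimate every weight at the parametric rate up to logarithms. Conversely, every network needs $\Omega(\Gamma)$ samples to rule out the relocation of one edge. We do not determine the best exponent in the upper bound, but show that it is at least $3$. Nothing is assumed about degrees, decay of correlations or condition numbers.
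\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Gaussian graphical models}
A Gaussian graphical model (GGM) is a Gaussian vector indexed by the vertices of a graph, whose precision matrix vanishes exactly at the non-adjacent pairs. A standard way to learn the graph is to regress each coordinate on the others. Such a regression has one unknown per neighbour, so its guarantees deteriorate with the maximum degree. The known lower bounds concern the worst graph in a class and say little about a particular graph. We ask which property of an \emph{individual} network decides how many samples are needed to learn it.

\subsection{Gaussian free fields}
Let $G$ be a network on $V=\{1,\dots,d\}$, $d\ge3$, with weights $w_{xy}=w_{yx}\ge0$ and Laplacian $L$. We write $x\sim y$, and call $xy$ an edge, if $w_{xy}>0$. We assume that there is at least one edge. The Gaussian free field (GFF) with mass $\mu>0$ is
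\[
X\sim\mathcal N\bigl(0,(L+\mu I)^{-1}\bigr).
\]
We also allow $\mu=0$. In that case all networks considered are connected and $X\sim\mathcal N(0,L^+)$, where $L^+$ is the pseudoinverse.

Let $P=I-\frac1d\one\one^\top$ and $\Lambda=L+\mu P$. Then $PX\sim\mathcal N(0,\Lambda^+)$, and $\Lambda$ is the Laplacian of the electrical network with conductances $w_{xy}+\mu/d$. All electrical quantities below refer to $\Lambda$, whereas ``edge'' and ``neighbour'' refer to $G$. In particular, the effective resistance between $x$ and $y$ is
\[
R_{xy}=\operatorname{Var}(X_x-X_y),
\]
and $1/R_{xy}$ is their effective conductance.

\subsection{Learning a network from its free field}
We observe $n$ independent copies of $X$ and wish to find $G$, without knowing $\mu$. The answer will be expressed through
\begin{equation}\label{eq:params}
K_x=\max_{u\ne x}\frac1{R_{xu}},\qquad K=\max_x K_x,\qquad \Gamma=\max_{(x,y):\,x\sim y}\frac{K_x}{w_{xy}}.
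\end{equation}
With $\deg(x)=\sum_yw_{xy}$ we have $w_{xy}\le K_x\le\deg(x)+\mu$, so $\Gamma\ge1$. The degree measures how strongly $x$ is tied to all other vertices together. The quantity $K_x$ measures how strongly it is tied to any single one, and can be far smaller.

\subsection{A survey of earlier work}

\subsubsection{The Fourier-analytic estimator}
Our starting point is the paper of Ghosh, Mukherjee, Tran and Gangopadhyay \cite{GMTG}. They posed the problem for weighted networks that may be dense and ill-conditioned, and built an estimator from empirical characteristic functions. For the Erd\H{o}s--R\'enyi graph $G(d,p)$ they bound its Frobenius error once $n\gg d^4p^{-2}\log d$.

\subsubsection{Sparse models}
The guarantees for the graphical lasso \cite{RWRY} and CLIME \cite{CLL} require incoherence or norm conditions. To dispense with them, let $\Theta$ be the precision matrix, $\Delta$ the largest number of neighbours, and $\kappa=\min_{x\sim y}|\Theta_{xy}|/\sqrt{\Theta_{xx}\Theta_{yy}}$. Misra, Vuffray and Lokhov \cite{MVL} learn any GGM from $O(\Delta\kappa^{-2}\log d)$ samples in time $d^{O(\Delta)}$. The worst case needs $\Omega(\kappa^{-2}\log d)$ samples \cite{WWR}.

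The closest work to ours is by Kelner, Koehler, Meka and Moitra \cite{KKMM}, who also use electrical arguments. For attractive GGMs, which include the GFF, they need $O(\Delta\kappa^{-2}\log(1/\kappa)\log d)$ samples in polynomial time, or $O(\kappa^{-2}\log d)$ samples in time $d^{O(\Delta)}$. Since $\Delta\le\kappa^{-2}$ for these models, all of these upper bounds are at least linear in the maximum degree.

\subsubsection{Models with hubs}
Trees can be fitted by a spanning tree computation, whatever their degrees \cite{CL}. Anandkumar, Tan, Huang and Willsky \cite{ATHW} allow growing degrees under local separation and decay of correlations. Tan et al.\ \cite{Tan} design a penalty that favours hubs. For Ising models, Tandon and Ravikumar \cite{TR} recognise a few hubs by the failure of their regressions and rely on the regressions at the other vertices. We share the idea of treating easy vertices first. We then eliminate them, which makes some of the hubs easy in turn.

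\subsubsection{Effective resistances}
Logarithmically many random projections approximate all effective resistances \cite{SS}, a fact that motivates the graph learning method of \cite{ZZF}. Reconstruction from resistance queries is studied in \cite{BBNW}.

\subsubsection{Tools that we borrow}
We use Foster's identity \cite{Foster} and Kron reduction \cite{DB}. Our loss is of score matching type \cite{Hyv}. We minimise it by a forward--backward greedy method in the tradition of \cite{SSZ,Zhang}. Lemma~\ref{lem:foster}(c) is an $\ell_1$-representation in the sense of \cite{KKMR}. The correction \eqref{eq:refine} tests the debiased precision matrix of Jankov\'a and van de Geer \cite{JvdG} against two specially built functions.

\subsection{Contributions and open directions}
We prove the following.
\begin{enumerate}
\item Every network with integer weights is recovered exactly, in polynomial time and with probability $1-\delta$, from $O(K^2\log(d/\delta))$ samples (Theorem~\ref{thm:int}). For $\delta\le d^{-2}$ this is optimal up to a universal constant at \emph{every} connected unweighted graph, among estimators that must also succeed after one edge is added or removed (Theorem~\ref{thm:opt}).
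\item Every network with real weights is learned in polynomial time from $O(\Gamma^{18}\log d\,\log(d/\delta))$ samples, with a small relative error in each weight (Theorem~\ref{thm:real}).
\item Testing a network against the relocation of one edge takes between $\Omega(\Gamma)$ and $O(\Gamma^2)$ samples for the hardest relocation (Theorem~\ref{thm:loc}). So whenever polylogarithmically many samples suffice for each such test, polylogarithmically many samples suffice to learn the whole network from scratch.
\end{enumerate}
For example, $O(\log d)$ samples suffice for certain graphs of small mass that have $d^{1/3}$ hubs of degree $d^{1/3}$, some of them adjacent (Section~\ref{sec:examples}).

The mechanism is as follows. By Foster's identity, in any set $S$ of vertices, half of the $x\in S$ have conductance at most $4K_x$ to the rest of $S$. If the network outside $S$ is known, the edges at these vertices can be learned cheaply. The difficulty is that errors multiply from one stage of elimination to the next. For integer weights we remove them by exact decoding. For real weights we isolate each edge between two potentials of low energy, which makes the inherited error quadratic.

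The exponent $18$ is not claimed to be sharp; Proposition~\ref{prop:three} shows that it cannot be less than $3$. We leave open the best exponent, whether the second logarithm is needed for real weights, and the case of an unknown mass that varies between vertices. We have not optimised constants.

\section{Learning networks by elimination}\label{sec:alg}

Throughout, $c,C,C_1,C_2$ are positive universal constants, and $c,C$ may change from line to line. The estimators use a large universal constant $C_0$, a small one $c_0$, and a target error probability $\delta\in(0,1)$. They give up if a step is ill-defined, which does not happen on the events considered in the proofs.

\subsection{Notation and empirical quantities}
Write $b_{xy}=\one_x-\one_y$. For an unordered pair $e$, either orientation gives $b_e$. Let $N(Z)$ be the set of vertices with a neighbour in $Z$. Let $\Vz_A$ be the space of vectors supported in $A$ with coordinate sum zero. For $f\in\mathbb R^V$, $v\in\Vz_V$ and disjoint $I,Z\subseteq V$, put
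\[
\En(f)=f^\top\Lambda f,\qquad \|v\|^2=v^\top\Lambda^+v,\qquad \Cd(I,Z)=\min\{\En(f):f|_I=1,\ f|_Z=0\}.
\]
Thus $\|b_{xy}\|^2=R_{xy}=1/\Cd(x,y)$. For $x\in A$ let $D^A_x=\Cd(x,A\setminus x)$.

From a batch of samples $X^{(1)},\dots,X^{(m)}$ we form
\begin{equation}\label{eq:emp}
\hS=\frac1m\sum_{l=1}^m(PX^{(l)})(PX^{(l)})^\top,\qquad \hmu=\frac{md}{\sum_l(\one^\top X^{(l)})^2},\qquad \eta=C_0\sqrt{\frac{\log(d/\delta)}m}.
\end{equation}
We set $\hmu=0$ if the denominator vanishes, as it does when $\mu=0$. Since $\one$ is an eigenvector of the covariance, $\hmu$ and $\hS$ are independent. We call $\hS$ \emph{accurate at} $(u,v)\in\Vz_V^2$ if
\[
|u^\top(\hS-\Lambda^+)v|\le\eta\|u\|\|v\|,
\]
and \emph{regular} if it is accurate at $(b_e,b_{e'})$ for all pairs $e,e'$. An estimate $\widehat a$ of $a\ge0$ has \emph{relative error} $\varepsilon$ if $|\widehat a-a|\le\varepsilon a$. This forces $\widehat a=0$ when $a=0$.

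\subsection{Sparse fitting}
Given $S\subseteq V$, a target $t\in\mathbb R^V$ and an integer $s\ge1$, let
\[
Q(v)=v^\top\hS v-2t^\top v,
\]
and let $v_A$ minimise $Q$ on $\Vz_A$. The routine $\Fit(S,t,s)$ starts from a singleton $A\subseteq S$ and repeats the following iteration $12s\lceil3\log(dn)\rceil$ times.
\begin{enumerate}
\item Add to $A$ the set of at most two vertices of $S$ that lowers $Q(v_A)$ most.
\item While $|A|>2500s$, delete the vertex whose removal raises $Q(v_A)$ least.
\end{enumerate}
It returns the best $v_A$ seen at the start or at the end of an iteration.

\subsection{Choosing vertices to eliminate}\label{sec:admit}
Both estimators maintain a working set $S$, initially $V$, and its complement $U$. A pair is \emph{settled} if it meets $U$. Every settled pair has an estimate $\hw_e$. Put
\[
\hL=\hmu P+\sum_{e\text{ settled}}\hw_eb_eb_e^\top,\qquad \tL=\hL+\sum_{e\subseteq S}w_eb_eb_e^\top .
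\]
The estimators know $\hL$; the matrix $\tL$ appears only in the analysis. If $I,Z$ are disjoint and $S\subseteq I\cup Z$, let $f_{I,Z}$ minimise $f^\top\hL f$ subject to $f|_I=1$ and $f|_Z=0$. The values on $S$ are prescribed, so $f_{I,Z}$ also minimises $f^\top\tL f$.

Suppose that $|S|\ge2$ and that we are given scales $k_x>0$ and an integer $g\ge1$. For $i\in S$ let
\[
h_i=f_{i,S\setminus i},\qquad \tau_i=h_i^\top\hL h_i,\qquad \sigma_i=-Q(\hv)\ \text{ for }\hv=\Fit(S,\one_i,26g).
\]
We \emph{admit} $i$ if $\tau_i\le8k_i$ and $\sigma_i\le8k_i$. The first test controls the known part of $D_i^S$ and the second controls the unknown part.

\subsection{The estimator for integer weights}\label{sec:intalg}
Use all $n$ samples as one batch. Let $k=\lfloor c_0/\eta\rfloor$, and take $g=k$ and $k_x=k$ for all $x$. While $|S|\ge2$, do the following.
\begin{enumerate}
\item For each admitted $i$, let $S_i=\{j\in S:b_{ij}^\top\hS b_{ij}\le2\}$ and start from $z=0$. Let $s$ decrease through the powers of two, from the least one that is at least $48k$ down to $1$. For each $s$ compute
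\[
z+\Fit\bigl(S_i,\ h_i-\hS(\hL h_i+z),\ s\bigr),
\]
round the coordinates other than $i$ to nearest integers, and reset coordinate $i$ to make the sum zero. This is the new $z$. Call the final vector $z^{(i)}$.
\item Take the admitted $i$ with least $\tau_i+z^{(i)}_i$, breaking ties by label. Set $\hw_{ij}=-z^{(i)}_j$ for $j\in S\setminus i$, and remove $i$ from $S$.
\end{enumerate}

\subsection{The estimator for real weights}\label{sec:realalg}
Split the sample into $2+2\lfloor\log_2d\rfloor$ batches of equal size $m$, and let $g=\lfloor(c_0/\eta)^{1/9}\rfloor$. The first batch provides $\hmu$ and $k_x=2/\min_{u\ne x}b_{xu}^\top\hS b_{xu}$. Adjacency on settled pairs is read from the support of $\hw$, which we will show to be correct. An edge $xy$ with $x\in U$ is \emph{refinable} if $y\in U$, or if $y$ is the only neighbour of $x$ in $S$. We alternate two steps, each with a new batch.

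\smallskip\noindent\emph{Refinement.} For each refinable edge $xy$, let $Y=\{y\}$ if $y\in U$, and $Y=S$ otherwise. Let $h=f_{x,S\cup y}$ and $A=\{h>1/2\}$, so that $x\in A\subseteq U\setminus y$. Put
\[
Z_1=\bigl(A^c\cup N(A^c)\bigr)\setminus x,\qquad Z_2=\bigl(A\cup N(x)\cup S\bigr)\setminus Y,\qquad \varphi=f_{x,Z_1},\qquad\psi=f_{Y,Z_2}.
\]
These sets depend only on settled pairs. Define
\begin{equation}\label{eq:refine}
w^\sharp_{xy}=\hw_{xy}+\varphi^\top\bigl(\hL\hS\hL-\hL\bigr)\psi .
\end{equation}
If $|S|=1$, every edge is refinable. We then output $w^\sharp$, extended by zero to the non-edges.

\smallskip\noindent\emph{Discovery.} For each admitted $i$, let
\[
Z=(S\setminus i)\cup\bigl(U\cap N(S\setminus i)\bigr),\qquad f=f_{i,Z},\qquad \Lambda^\sharp=\hmu P+\sum_{\text{edges $e$ meeting }U\setminus Z}w_e^\sharp b_eb_e^\top .
\]
A vertex of $U\setminus Z$ has no neighbour in $S\setminus i$, so the edges in this sum are refinable. Compute
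\[
\hv=\Fit\bigl(Z\cup i,\ f-\hS\Lambda^\sharp f,\ 81g^2\bigr).
\]
For $j\in S\setminus i$ set $\hw_{ij}=-\hv_j$ if this exceeds $\sqrt{k_ik_j}/(2g)$, and $\hw_{ij}=0$ otherwise. Once all admitted vertices have been treated, remove them from $S$, keeping one if $S$ would become empty.

In both steps, if a pair receives two estimates, either may be kept.

\section{Theoretical guarantees}

\subsection{The building blocks}

\begin{proposition}[Sparse fitting]\label{prop:fit}
Let $\hS$ be regular and $6000s\eta\le1$. Let $\hv=\Fit(S,t,s)$, and let $v^*\in\Vz_S$ be $s$-sparse.
\begin{enumerate}
\item[(a)] $Q(\hv)\le\bigl(1-(dn)^{-3}\bigr)Q(v^*)$.
\item[(b)] Suppose that $|v^\top(t-\hS v^*)|\le\nu\|v\|$ for all $3000s$-sparse $v\in\Vz_S$, and that $\|v^*\|\le dn\nu$. Then
\[
\sum_x\frac{|\hv_x-v^*_x|}{\sqrt{K_x}}\le600\sqrt s\,\nu .
\]
\end{enumerate}
\end{proposition}

\begin{proposition}[Admission]\label{prop:admit}
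Suppose that $K_x\le k_x$ for all $x$, and that $k_x\le gw_{xy}$ whenever $x\sim y$. Suppose that $\hmu$ and the settled weights have relative error $1/2$, that $\hS$ is regular, and that $g\eta\le10^{-6}$. Then every $i\in S$ with $D^S_i\le4k_i$ is admitted. Every admitted $i$ satisfies
\[
\sum_{j\in S}w_{ij}\le24k_i,\qquad D_i^S\le\En(h_i)\le40k_i .
\]
\end{proposition}

The next statement turns a relative error $\sqrt\eta$ into one of order $\Gamma^2\eta$. This is what prevents errors from accumulating.

\begin{proposition}[Refinement]\label{prop:refine}
Let $\eta\le1/4$. Suppose that $\hmu$ has relative error $\eta$, that the settled weights have relative error $\sqrt\eta$, and that $\Cd(u,S)\le160K_u$ for all $u\in U$. If $xy$ is refinable and $\hS$ is accurate at $(\hL\varphi,\hL\psi)$, then $w^\sharp_{xy}$ has relative error $C_1\Gamma^2\eta$, where $C_1\ge1$.
\end{proposition}

\subsection{The optimal sample size for every graph}
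Running times count arithmetic operations.

\begin{theorem}\label{thm:int}
Let $G$ have integer weights, let $\mu\ge0$, and let $n\ge CK^2\log(d/\delta)$. The estimator of Section~\ref{sec:intalg} returns every weight of $G$ exactly, with probability at least $1-\delta$. It runs in time polynomial in $d$ and $n$, and its only inputs are the samples and $\delta$.
\end{theorem}

An estimator that always outputs $G$ needs no data at $G$, so optimality at one graph must involve some competitors. We use the smallest natural set. For an unweighted graph $G$ and a fixed mass, let $n^*(G,\delta)$ be the least $n$ for which some estimator is correct with probability at least $1-\delta$ under $G$ and under each graph obtained by adding or removing one edge. This estimator may know $G$ and $\mu$ and take any amount of time.

\begin{theorem}\label{thm:opt}
For every connected unweighted graph $G$, every $\mu\ge0$ and every $\delta\le d^{-2}$,
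\[
cK^2\log(1/\delta)\le n^*(G,\delta)\le CK^2\log(1/\delta).
\]
The upper bound is attained by the estimator of Theorem~\ref{thm:int}.
\end{theorem}

\subsection{Networks with real weights}

\begin{theorem}\label{thm:real}
Let $G$ have nonnegative real weights, let $\mu\ge0$, and let $n\ge C\Gamma^{18}\log d\,\log(d/\delta)$. With probability at least $1-\delta$, the estimator of Section~\ref{sec:realalg} finds the edge set of $G$, and estimates $\mu$ and every weight with relative error
\[
\varepsilon=\min\Bigl\{\frac12,\ C\Gamma^2\sqrt{\frac{\log d\,\log(d/\delta)}n}\Bigr\}.
\]
In particular the estimated Laplacian lies between $(1-\varepsilon)L$ and $(1+\varepsilon)L$. The estimator runs in time polynomial in $d$ and $n$, and its only inputs are the samples and $\delta$.
\end{theorem}

A lower bound that adds an arbitrarily weak edge would be uninformative. We therefore use competitors that only move existing weight. A \emph{relocation} of $G$ takes an edge $xy$ and a vertex $u\ne x$, and transfers the whole weight of $xy$ to the pair $uy$. If $u=y$, the edge is deleted. Let $n_{\rm loc}(G)$ be the least $n\ge1$ such that, for each relocation $H$, some test of $G$ against $H$ has both error probabilities at most $1/8$. The mass is the same under both hypotheses.

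\begin{theorem}\label{thm:loc}
For every network and every $\mu\ge0$, we have $\Gamma/25\le n_{\rm loc}(G)\le C\Gamma^2$.
\end{theorem}

Combining the last two theorems gives the following.

\begin{corollary}
The edge set of any network $G$ is found in polynomial time from $Cn_{\rm loc}(G)^{18}\log^2d$ samples, with probability at least $1-d^{-2}$.
\end{corollary}

Finally, the exponent $2$ of Theorem~\ref{thm:int} depends on integrality. A lower bound on the nonzero weights is not enough.

\begin{proposition}\label{prop:three}
Let $\mu=0$ and $r\ge2$. There are two networks on $2r+2$ vertices with different edge sets, both with edge weights at least $1/2$, $K\le2r^2$ and $\Gamma\le4r^2$, such that any test between them with both errors at most $1/8$ needs $cr^6$ samples.
\end{proposition}

\section{Examples: random graphs and networks with hubs}\label{sec:examples}

\subsection{Erd\H{o}s--R\'enyi graphs}
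Lemma~\ref{lem:foster}(a) with $A=V$, and the bound $K_x\le\deg(x)+\mu$, give
\[
\frac12\Bigl(\frac1d\sum_x\deg(x)+\mu\Bigr)\le K\le\max_x\deg(x)+\mu .
\]
For $p\ge2(\log d)/d$, the graph $G(d,p)$ is connected with high probability, and its average and maximum degrees are of order $dp$. Hence, with high probability over the graph,
\[
n^*(G,d^{-2})\asymp(dp+\mu)^2\log d .
\]
This is for exact recovery, and holds uniformly as $\mu\to0$. For bounded $\mu$ it improves on the requirement $d^4p^{-2}\log d$ of \cite{GMTG} by a factor of order $d^2p^{-4}$.

\subsection{Comparison with bounds based on the degree}
For $\mu>0$ and an edge $xy$ we have $w_{xy}^2\ge\kappa^2\Theta_{xx}\Theta_{yy}\ge\kappa^2K_xw_{xy}$. Thus $\Gamma\le\kappa^{-2}$, and our condition is implied by that of \cite{KKMM,MVL}. When $\kappa$ is a constant, their bounds are better than Theorem~\ref{thm:real} by a logarithm. The gain is that $\Gamma$ can be bounded while $\kappa$ is polynomially small.

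First, suppose that $G$ is unweighted and that any two vertices can be separated by removing $\lambda$ edges. Indicators of cuts give $K\le\lambda+\mu d/4$. So for $\mu\le1/d$, a sample of size $O(\lambda^2\log d)$ suffices, whatever the degrees.

Small cuts are not necessary either. Take $r\ge3$ hubs and join each pair by its own path of $r$ edges. Then add any graph of maximum degree $3$ on the hubs, and let $\mu\le r^{-2}$. Here $d\asymp r^3$. The degrees of the hubs, the treewidth, and the number of disjoint paths between two hubs are all of order $d^{1/3}$. An edge between hubs has partial correlation of order $d^{-1/3}$.

Consider the function that is $1$ at one hub, decreases linearly along its paths, and vanishes elsewhere. Its energy is at most $1+3+\mu r^2\le5$. A vertex that is not a hub has $K_x\le2+\mu$. Therefore $K\le5$, and $O(\log d)$ samples recover the graph, including the edges between hubs. With arbitrary real weights in $[1,2]$ we have $\Gamma\le10$, and $O(\log^2d)$ samples suffice.

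\section{Proofs of the theoretical results}

\subsection{Electrical preliminaries}
We use the following standard facts; see \cite{DB,LP}. For $v\in\Vz_V$ we have $|v^\top f|\le\|v\|\En(f)^{1/2}$, and $\|\Lambda f\|^2=\En(f)$. Thomson's principle gives $\|\sum_e\alpha_eb_e\|^2\le\sum_e\alpha_e^2/w_e$ for sums over edges.

For $|A|\ge2$, the Schur complement $\Lambda_A$ of $\Lambda$ onto $A$ is the Laplacian of a connected network on $A$, with conductances $c^A_e\ge0$ and degrees $D^A_x$. It satisfies $\|v\|^2=v^\top\Lambda_A^+v$ for $v\in\Vz_A$. Foster's identity says that, in a connected network, the sum over pairs of conductance times effective resistance is the number of vertices minus one. Hence
\begin{equation}\label{eq:foster}
\sum_{e\subseteq A}c_e^AR_e=|A|-1 .
\end{equation}

The conductance $\Cd(I,Z)$ is symmetric, and increasing in each set. It is subadditive in $Z$, because minimisers take values in $[0,1]$ and $\En(\min(f,f'))\le\En(f)+\En(f')$. If $h|_I=1$, the function $(2h-1)_+$ shows that
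\begin{equation}\label{eq:level}
\Cd(I,\{h\le1/2\})\le4\En(h).
\end{equation}

Call a Laplacian $\Lambda'$ \emph{$\varepsilon$-close} if $-\varepsilon\Lambda\preceq\Lambda'-\Lambda\preceq\varepsilon\Lambda$. This holds if its weights and mass have relative error $\varepsilon$, and it implies
\begin{equation}\label{eq:close}
\|(\Lambda'-\Lambda)f\|\le\varepsilon\,\En(f)^{1/2}.
\end{equation}
If $\tL$ is $\frac12$-close, the potentials of Section~\ref{sec:admit} are unique and satisfy
\begin{equation}\label{eq:three}
\En(f_{I,Z})\le3\,\Cd(I,Z).
\end{equation}

\begin{lemma}\label{lem:foster}
Let $|A|\ge2$ and $v\in\Vz_A$.
\begin{enumerate}
\item[(a)] $\sum_{x\in A}D_x^A/K_x\le2(|A|-1)$.
\item[(b)] $\sum_{x\in A}v_x^2/D^A_x\le2\|v\|^2$, and $\sum_{x\in A}|v_x|/\sqrt{K_x}\le2\sqrt{|A|}\,\|v\|$.
\item[(c)] One can write $v=\sum_{e\subseteq A}\alpha_eb_e$ with $\sum_e|\alpha_e|\,\|b_e\|\le\sqrt{|A|}\,\|v\|$.
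\item[(d)] If $A\subseteq B$, at most $4|B\setminus A|$ vertices $x\in A$ have $D^B_x>2D^A_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $D^A_x/K_x\le\sum_yc^A_{xy}R_{xy}$. Sum over $x$ and use \eqref{eq:foster}.

(b) Let $D=\operatorname{diag}(D^A_x)$. Since $\Lambda_A\preceq2D$,
\[
\|v\|^2=\sup_f\,(2v^\top f-f^\top\Lambda_Af)\ge\tfrac12v^\top D^{-1}v .
\]
The second claim follows from this, (a) and Cauchy--Schwarz.

(c) Take $\alpha_e=c_e^Ab_e^\top\Lambda_A^+v$. Then $\sum_ec_e^A(b_e^\top\Lambda_A^+v)^2=\|v\|^2$. Apply Cauchy--Schwarz and \eqref{eq:foster}.

(d) The matrix $\Lambda_A$ is also the Schur complement of $\Lambda_B$ onto $A$. So $M=(\Lambda_B)_{AA}-\Lambda_A$ is positive semidefinite of rank at most $|B\setminus A|$. Moreover $M\preceq(\Lambda_B)_{AA}\preceq2D'$, where $D'=\operatorname{diag}(D_x^B)_{x\in A}$. Thus
\[
\sum_{x\in A}\bigl(1-D_x^A/D_x^B\bigr)=\operatorname{tr}\bigl(D'^{-1/2}MD'^{-1/2}\bigr)\le2|B\setminus A| .
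\]
All terms are nonnegative, and each vertex in question contributes more than $1/2$.
\end{proof}

The next lemma allows us to add any number of neighbours to a set at a bounded cost in conductance.

\begin{lemma}\label{lem:enlarge}
Let $I,Z$ be disjoint and let $W\subseteq N(Z)\setminus I$. If $\Cd(I,u)\le aK_u$ for all $u\in W$, then
\[
\Cd(I,Z\cup W)\le4(1+a\Gamma)\,\Cd(I,Z).
\]
If $I$ is a single vertex, the hypothesis holds with $a=1$.
\end{lemma}

\begin{proof}
Let $h$ attain $\Cd(I,Z)$, and let $W'=\{u\in W:h(u)>1/2\}$. Choose an edge $e(u)$ from each $u\in W'$ to $Z$. These edges are distinct, since $W'\cap Z=\emptyset$, and $h$ changes by more than $1/2$ along each. Hence $\sum_{u\in W'}w_{e(u)}\le4\En(h)$. By subadditivity, \eqref{eq:level}, and $K_u\le\Gamma w_{e(u)}$,
\[
\Cd(I,Z\cup W)\le\Cd(I,\{h\le1/2\})+\sum_{u\in W'}\Cd(I,u)\le4\En(h)+4a\Gamma\En(h).\qedhere
\]
\end{proof}

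\subsection{Concentration}
A product of two jointly Gaussian variables is subexponential. By Bernstein's inequality \cite[Section 2.8]{Ver}, for fixed $u,v$ and $\eta\le1$, the matrix $\hS$ fails to be accurate at $(u,v)$ with probability at most $2e^{-cm\eta^2}$. For $\mu>0$ we have $m\mu/\hmu\sim\chi^2_m$, so the same bound applies to the event that $\hmu$ does not have relative error $\eta$. We fix $C_0\ge1$ so that
\begin{equation}\label{eq:prob}
\text{each of these failure probabilities is at most }\delta d^{-10}.
\end{equation}
Note that $\eta\ge n^{-1/2}$. Accuracy for the vectors $b_e$ extends deterministically to all sparse vectors.

\begin{lemma}\label{lem:transfer}
Let $v\in\Vz_V$ be $r$-sparse.
\begin{enumerate}
\item[(a)] If $\hS$ is regular, then $|v^\top\hS v-\|v\|^2|\le\eta r\|v\|^2$.
\item[(b)] Let $\Lambda'$ be $\varepsilon$-close with $\varepsilon\le1$, and let $\hS$ be accurate at $(b_e,\Lambda'f)$ for all pairs $e$. Then
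\[
|v^\top(f-\hS\Lambda'f)|\le(\varepsilon+2\eta\sqrt r)\,\En(f)^{1/2}\|v\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), expand both copies of $v$ by Lemma~\ref{lem:foster}(c). For (b), write
\[
v^\top(f-\hS\Lambda'f)=v^\top\Lambda^+(\Lambda-\Lambda')f+v^\top(\Lambda^+-\hS)\Lambda'f .
\]
Bound the first term by \eqref{eq:close}. In the second, expand $v$ and use $\|\Lambda'f\|\le2\En(f)^{1/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fit}}
Write $|v|_*^2=v^\top\hS v$. Every vector whose norm we take below is $3000s$-sparse, so Lemma~\ref{lem:transfer}(a) gives $\frac12\|v\|^2\le|v|_*^2\le\frac32\|v\|^2$. Let $T$ be the support of $v^*$. Consider an iteration that starts from $A$ with $\Phi=Q(v_A)-Q(v^*)>0$. We show that it lowers $Q$ by at least $\Phi/(12s)$.

\emph{The addition.} Let $\gamma$ be the decrease in step (1), let $\rho=|v^*-v_A|_*$, and let $q=t-\hS v_A$. Then
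\[
Q(v_A+z)=Q(v_A)-2q^\top z+|z|_*^2 .
\]
Hence $q$ is orthogonal to $\Vz_A$, and $2q^\top(v^*-v_A)=\Phi+\rho^2$. Let $B=A\cup T$. For a pair $e\subseteq B$ and $z\in\Vz_A$, minimising $Q$ along the direction $b_e+z$ gives
\[
(q^\top b_e)^2\le\gamma\,|b_e+z|_*^2\le\tfrac32\gamma\,\|b_e+z\|^2 .
\]
The minimum of $\|b_e+z\|^2$ over $z\in\Vz_A$ is the resistance of $e$ in the network $\Lambda_B$ with $A$ shorted to one vertex. That network has at most $s+1$ vertices. Multiply by $c_e^B$, sum over $e$, and apply Foster's identity there. This gives $q_B^\top\Lambda_Bq_B\le\frac32s\gamma$. By Cauchy--Schwarz,
\[
\tfrac14(\Phi+\rho^2)^2\le\tfrac32s\gamma\,\|v^*-v_A\|^2\le3s\gamma\rho^2 .
\]
Since $\rho>0$, it follows that
\begin{equation}\label{eq:forward}
12s\gamma\ge2\Phi+\rho^2 .
\end{equation}

\emph{A deletion.} Let the current set $A'$ have more than $2500s$ elements. Write $v'=v_{A'}$ and $\rho'=|v^*-v'|_*$. For $x\in A'$, the vector $z=v'_x\Lambda_{A'}\one_x/D_x^{A'}$ lies in $\Vz_{A'}$, and has $z_x=v_x'$ and $\|z\|^2=(v'_x)^2/D_x^{A'}$. So deleting $x$ costs at most
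\[
Q(v'-z)-Q(v')=|z|_*^2\le\tfrac32(v'_x)^2/D_x^{A'} .
\]
By Lemma~\ref{lem:foster}(d), at least $2495s$ vertices $x\in A'\setminus T$ have $D_x^{A'\cup T}\le2D_x^{A'}$. At these vertices $v'_x=(v'-v^*)_x$. By Lemma~\ref{lem:foster}(b) on $A'\cup T$, their costs add up to at most $6\|v'-v^*\|^2\le12\rho'^2$. The cheapest deletion therefore costs at most $\rho'^2/(200s)$.

\emph{The balance.} There are at most two deletions. When we pass between nested sets, the minimiser moves in $|\cdot|_*$ by the square root of the change in $Q$. By \eqref{eq:forward}, before the first deletion $\rho'\le\rho+\sqrt\gamma\le5\sqrt{s\gamma}$, so it costs at most $\gamma/8$. Before the second, $\rho'\le6\sqrt{s\gamma}$, so it costs at most $\gamma/4$. The net decrease is at least $\gamma/2\ge\Phi/(12s)$, as claimed.

Initially $\Phi=-Q(v^*)$. Either $\Phi\le0$ at some point, or $\Phi$ shrinks by the factor $1-1/(12s)$ in every iteration. Together with $Q(\hv)\le0$, this proves (a).

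For (b), let $\xi=t-\hS v^*$. Since $dn\ge3$,
\[
-Q(v^*)=|v^*|_*^2+2\xi^\top v^*\le\tfrac32(dn\nu)^2+2dn\nu^2\le(dn)^3\nu^2 .
\]
So (a) gives
\[
\nu^2\ge Q(\hv)-Q(v^*)=|\hv-v^*|_*^2-2\xi^\top(\hv-v^*)\ge\tfrac12\|\hv-v^*\|^2-2\nu\|\hv-v^*\| .
\]
Hence $\|\hv-v^*\|\le5\nu$. Now apply Lemma~\ref{lem:foster}(b), noting that $10\sqrt{3000}<600$. \qed

\subsection{Proof of Proposition~\ref{prop:admit}}
Since $h_i$ minimises the energy of $\tL$, we have $\tau_i\le h_i^\top\tL h_i\le\frac32D_i^S$. For $v\in\Vz_S$, pairing $v$ with the function that attains $D_i^S$ gives $v_i^2\le D_i^S\|v\|^2$. Thus
\[
\sigma_i\le2\sqrt{D_i^S}\,\|\hv\|-\tfrac12\|\hv\|^2\le2D_i^S .
\]
So $i$ is admitted if $D_i^S\le4k_i$.

Conversely, let $i$ be admitted. Let $J\subseteq S$ be a set of at most $25g$ neighbours of $i$, and put $\omega=\sum_{j\in J}w_{ij}$. The vector $v=\sum_{j\in J}w_{ij}b_{ij}$ is $26g$-sparse, has $v_i=\omega$, and satisfies $\|v\|^2\le\omega$ by Thomson's principle. Therefore
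\[
-Q(\tfrac23v)\ge\tfrac43\omega-\tfrac32\cdot\tfrac49\omega=\tfrac23\omega .
\]
Proposition~\ref{prop:fit}(a) gives $\sigma_i\ge\omega/3$, so $\omega\le24k_i$. Every edge at $i$ has weight at least $k_i/g$, so $|J|=25g$ is impossible. We may therefore take $J$ to be the set of all neighbours of $i$ in $S$. This gives $\sum_{j\in S}w_{ij}\le24k_i$, and then $\En(h_i)\le2\tau_i+24k_i\le40k_i$. \qed

\subsection{Proof of Theorem~\ref{thm:int}}
The weights are integers and there is an edge, so $K\ge1$. For $C$ large, the hypothesis on $n$ gives $k\ge K$. Also $k\eta\le c_0$. The conditions of Proposition~\ref{prop:admit} on $k_x$ and $g$ follow.

\emph{A reference order.} The same samples are used in all stages, so we first describe the elimination order without reference to $\hS$. Let $\Lambda^\circ=L+\hmu P$. For $i\in S$, let $h^S_i$ minimise $f^\top\Lambda^\circ f$ subject to $f(i)=1$ and $f|_{S\setminus i}=0$, and call the minimum $\widetilde D_i^S$. Starting from $V$, repeatedly remove the vertex with least $\widetilde D_i^S$, breaking ties by label. The resulting \emph{reference sets} depend only on $G$ and $\hmu$, so they are independent of $\hS$.

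Condition on $\hmu$ and apply \eqref{eq:prob}. With probability at least $1-\delta$, the following hold: $\hmu$ has relative error $\eta$; the matrix $\hS$ is regular; and $\hS$ is accurate at $(b_e,\Lambda^\circ h_i^S)$ for every pair $e$, every reference set $S$ and every $i\in S$. We work on this event.

We show by induction that the working set is always a reference set and that all settled weights are exact. Suppose this holds at the current stage. Then $\tL=\Lambda^\circ$, which is $\eta$-close, and $h_i=h_i^S$.

\emph{Exact decoding.} Let $i$ be admitted, and put $v^*=\sum_{j\in S}w_{ij}b_{ij}$. Then
\[
\tL h_i=\hL h_i+v^*,\qquad\|v^*\|_1\le48k,\qquad\En(h_i)\le40k,
\]
by Proposition~\ref{prop:admit}. Neighbours of $i$ have $R_{ij}\le1$, so $v^*\in\Vz_{S_i}$. Also $R_{ij}\le4$ for all $j\in S_i$.

We claim that whenever the routine is called with sparsity $s$, the integer vector $v^*-z\in\Vz_{S_i}$ has $\ell_1$-norm at most $s$, and so is $s$-sparse. This is true at the first call. Suppose it is true at some call, with target $t=h_i-\hS(\hL h_i+z)$. We have
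\[
t-\hS(v^*-z)=h_i-\hS\tL h_i ,
\]
which does not depend on $z$. By Lemma~\ref{lem:transfer}(b), the first hypothesis of Proposition~\ref{prop:fit}(b) holds for $v^*-z$ with $\nu=800\eta\sqrt{sk}$. The second holds because $\|v^*-z\|\le2s$, $s\le96k$ and $\eta\ge n^{-1/2}$. The output $\hv$ therefore satisfies
\[
\|z+\hv-v^*\|_1\le600\sqrt{sk}\,\nu=480000\,\eta ks\le s/8
\]
if $c_0$ is small. Rounding a number at most doubles its distance from a given integer, and resetting coordinate $i$ at most doubles the total error. The new $z$ thus has $\|v^*-z\|_1\le s/2$, which proves the claim. After the call with $s=1$, integrality gives $z^{(i)}=v^*$.

\emph{The next set.} For every admitted $i$ we now have $\tau_i+z_i^{(i)}=\widetilde D_i^S$. Let $i^*$ be the vertex removed in the reference order. Lemma~\ref{lem:foster}(a) gives $\min_iD_i^S\le2K$, so
\[
D^S_{i^*}\le\frac{1+\eta}{1-\eta}\,2K\le4k .
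\]
Hence $i^*$ is admitted. The estimator selects it and records its weights exactly. This completes the induction.

Every sparsity parameter is $O(\sqrt n)$, so the estimator solves polynomially many linear systems of size at most $d$. \qed

\subsection{Proof of Proposition~\ref{prop:refine}}
The matrix $\tL$ is $\sqrt\eta$-close, so \eqref{eq:three} applies. The support of $\hw$ is correct on settled pairs.

\emph{The edge $xy$ is the only edge along which both $\varphi$ and $\psi$ change.} An edge along which $\varphi$ changes has an endpoint $u\notin Z_1$. If $u\ne x$, then $u$ and all its neighbours lie in $A$, where $\psi=0$. If $u=x$, then $\psi$ vanishes at $x$ and on $N(x)\setminus Y$, and $N(x)\cap Y=\{y\}$ because $xy$ is refinable. Along $xy$ we have $b_{xy}^\top\varphi=1$ and $b_{xy}^\top\psi=-1$.

\emph{Both functions have small energy.} By \eqref{eq:three} and subadditivity,
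\[
\En(h)\le3\bigl(\Cd(x,S)+\Cd(x,y)\bigr)\le483K_x .
\]
Applying \eqref{eq:level} to $h$ and to $1-h$ shows that $\Cd(x,A^c)$ and $\Cd(Y,A)$ are at most $CK_x$. Lemma~\ref{lem:enlarge} then gives $\Cd(x,Z_1)\le C\Gamma K_x$.

Next let $W=(N(x)\cap U)\setminus Y$, a subset of $N(A)$. Each $u\in W$ has $\Cd(Y,u)\le160K_u$, since $Y$ is either one vertex or $S$. So Lemma~\ref{lem:enlarge} gives $\Cd(Y,A\cup W)\le C\Gamma K_x$. We have $Z_2=A\cup W\cup(S\setminus Y)$. The last set is empty unless $y\in U$, and in that case
\[
\Cd(y,S)\le160K_y\le160\Gamma w_{xy}\le160\Gamma K_x .
\]
By subadditivity, \eqref{eq:three}, and $K_x\le\Gamma w_{xy}$,
\begin{equation}\label{eq:energy}
F:=\sqrt{\En(\varphi)\En(\psi)}\le C\Gamma K_x\le C\Gamma^2w_{xy}.
\end{equation}

\emph{The first-order error cancels.} Both functions are constant on $S$, so $\hL\varphi=\tL\varphi$ and $\hL\psi=\tL\psi$. Put $E=\tL-\Lambda$. Then $\tL\Lambda^+\tL-\tL=E+E\Lambda^+E$. By the first part of the proof,
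\[
\varphi^\top E\psi=-(\hw_{xy}-w_{xy})+(\hmu-\mu)\,\varphi^\top P\psi .
\]
Substituting in \eqref{eq:refine} gives
\[
w^\sharp_{xy}-w_{xy}=(\hmu-\mu)\,\varphi^\top P\psi+(E\varphi)^\top\Lambda^+(E\psi)+(\tL\varphi)^\top(\hS-\Lambda^+)(\tL\psi).
\]
The first term is at most $\eta F$ in absolute value, since $\mu P\preceq\Lambda$. So is the second, by \eqref{eq:close}. The third is at most $4\eta F$, by accuracy. Now use \eqref{eq:energy}. \qed

\subsection{Proof of Theorem~\ref{thm:real}}
For $C$ large, the hypothesis on $n$ gives $g\ge4\Gamma$. By definition $g^9\eta\le c_0$.

For each batch, we will use regularity and accuracy at a further list of at most $d^3$ pairs of vectors. In a refinement step these are the pairs $(\hL\varphi,\hL\psi)$. In a discovery step they are the pairs $(b_e,\Lambda'f)$ defined below, for all $e$ and all $i\in S$, admitted or not. The list is determined by $G$ and the earlier batches. So \eqref{eq:prob} applies conditionally on those batches. By a union bound, with probability at least $1-\delta$ all these properties hold and $\hmu$ has relative error $\eta$. We work on this event.

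Regularity of the first batch gives $K_x\le k_x\le4K_x$, and hence $k_x\le gw_{xy}$ whenever $x\sim y$. We prove that before each refinement step:
\begin{enumerate}
\item[(I1)] all settled weights have relative error $\sqrt\eta$;
\item[(I2)] $\Cd(u,S)\le160K_u$ for all $u\in U$.
\end{enumerate}
Both are vacuous at the start. When they hold, Proposition~\ref{prop:refine} shows that every $w_e^\sharp$ has relative error $\varepsilon_1=C_1\Gamma^2\eta$, which is at most $1/2$ for small $c_0$.

Consider the following discovery step, and let $i$ be admitted. By Proposition~\ref{prop:admit} and Lemma~\ref{lem:enlarge},
\[
\Cd(i,Z)\le4(1+\Gamma)\cdot40k_i\le80gk_i,\qquad\text{so}\qquad\En(f)\le240gk_i .
\]
Put $v^*=\sum_{z\in Z}w_{iz}b_{iz}$. We have $\sum_{z\in Z}w_{iz}\le\Cd(i,Z)$, and each edge at $i$ has weight at least $k_i/g$. Hence $v^*$ is $81g^2$-sparse. Thomson's principle gives $\|v^*\|^2\le80gk_i$.

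Let $\Lambda'=\Lambda^\sharp+\sum_{e\subseteq Z\cup i}w_eb_eb_e^\top$. Every edge either meets $U\setminus Z$ or lies in $Z\cup i$, and not both. So $\Lambda'$ is $\varepsilon_1$-close, and $\Lambda'f=\Lambda^\sharp f+v^*$. The target $t=f-\hS\Lambda^\sharp f$ thus satisfies
\[
t-\hS v^*=f-\hS\Lambda'f .
\]
By Lemma~\ref{lem:transfer}(b) and $\eta\ge n^{-1/2}$, both hypotheses of Proposition~\ref{prop:fit}(b) hold with $\nu=C_2g^{5/2}\eta\sqrt{k_i}$. For $j\in S\setminus i$ we obtain
\[
|\hv_j+w_{ij}|\le Cg^{7/2}\eta\sqrt{k_ik_j}\le\sqrt\eta\cdot\frac{\sqrt{k_ik_j}}g ,
\]
where the last step uses $g^{9/2}\sqrt\eta\le\sqrt{c_0}$ with $c_0$ small. Each $w_{ij}$ is either zero or at least $\sqrt{k_ik_j}/g$, and $\sqrt\eta<1/2$. So the threshold identifies the edges correctly, and (I1) holds for the newly settled pairs.

Let $S'$ be the new working set. A removed vertex $i$ has $\Cd(i,S')\le D_i^S\le40k_i\le160K_i$. For vertices removed earlier, $\Cd(u,S')\le\Cd(u,S)$. So (I2) persists.

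By Lemma~\ref{lem:foster}(a), fewer than half of the $i\in S$ have $D_i^S>4k_i$. All others are admitted, so $|S'|\le|S|/2$. After at most $\lfloor\log_2d\rfloor$ discovery steps we have $|S|=1$, so there are enough batches. The last refinement returns every weight with relative error $\varepsilon_1$, and $m\ge cn/\log d$ gives the stated bound. The running time is polynomial for the same reason as in Theorem~\ref{thm:int}. \qed

\subsection{Proofs of Theorems~\ref{thm:opt} and~\ref{thm:loc} and of Proposition~\ref{prop:three}}

\begin{lemma}\label{lem:test}
Let $H$ have Laplacian $L+E$ and the same mass as $G$, where $E\succeq-\frac23\Lambda$. Let $\theta$ be the Frobenius norm of $(\Lambda^+)^{1/2}E(\Lambda^+)^{1/2}$. Any test of $G$ against $H$ with both errors at most $\delta$ has $n\ge\theta^{-2}\log(1/(4\delta))$.
\end{lemma}

\begin{proof}
Let $\lambda_j\ge-2/3$ be the eigenvalues of that matrix. The Kullback--Leibler divergence for one sample is $\frac12\sum_j(\lambda_j-\log(1+\lambda_j))\le\theta^2$. By the Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy}, the two error probabilities add up to at least $\frac12e^{-n\theta^2}$.
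\end{proof}

The condition on $E$ holds whenever $\theta\le2/3$. When $\mu=0$ it ensures that $H$ is connected.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Adding a unit edge raises the energy of a $[0,1]$-valued function by at most $1$, and removing an edge does not raise it. So every competitor has largest effective conductance at most $K+1\le2K$. Since $\log(d/\delta)\le\frac32\log(1/\delta)$, the upper bound follows from Theorem~\ref{thm:int}.

For the lower bound, suppose first that $K\ge3/2$. Choose a pair $e$ with $R_e=1/K$, and remove it if it is an edge, or add it if it is not. Then $E=\pm b_eb_e^\top$ and $\theta=1/K\le2/3$.

If $K<3/2$, then $G$ is not complete, because the complete graph has $K=(d+\mu)/2$. So there is a pair $e$ at graph distance two, and $R_e\le2$. Adding it gives $E\succeq0$ and $\theta\le2\le3/K$.

In both cases Lemma~\ref{lem:test} gives $n^*(G,\delta)\ge\frac19K^2\log(1/(4\delta))$. This suffices, since $\delta\le1/9$.
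\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
The lower bound is trivial if $\Gamma\le25$. Otherwise choose $x\sim y$ and $u\ne x$ with $w_{xy}R_{xu}=1/\Gamma$, and relocate $xy$ to $uy$. Since $b_{uy}=b_{xy}-b_{xu}$,
\[
E=w_{xy}\bigl(b_{xu}b_{xu}^\top-b_{xu}b_{xy}^\top-b_{xy}b_{xu}^\top\bigr).
\]
Using $w_{xy}R_{xy}\le1$, we get $\theta\le\Gamma^{-1}+2\Gamma^{-1/2}\le3\Gamma^{-1/2}<2/3$. Lemma~\ref{lem:test} gives $n_{\rm loc}(G)\ge\frac19\Gamma\log2\ge\Gamma/25$.

For the upper bound, let $H$ be any relocation of an edge $xy$ to $uy$, and let $\Lambda_H$ be its counterpart of $\Lambda$. Let $f$ attain $\Cd(x,\{u,y\})$. Then $\En(f)\le2K_x\le2\Gamma w_{xy}$, and $f^\top\Lambda_Hf=\En(f)-w_{xy}$. The centred Gaussian statistic $(\Lambda f)^\top X$ has variance $\En(f)$ under $G$. By Cauchy--Schwarz, its variance under $H$ is at least
\[
\frac{\En(f)^2}{f^\top\Lambda_Hf}\ge\Bigl(1+\frac1{2\Gamma}\Bigr)\En(f).
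\]
Its sample variance separates the two cases once $n\ge C\Gamma^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Take two stars with centres $x,y$ and leaf sets $A,B$ of size $r$, and give the star edges weight $r^2$. Give weight $1$ to every pair with one vertex in each star, except for $xy$. This defines $G$. Put
\[
u=\one_x-\tfrac1r\one_A,\qquad v=\one_y-\tfrac1r\one_B,\qquad E=-uv^\top-vu^\top .
\]
Then $L+E$ is the Laplacian of a network $H$. In $H$ the pair $xy$ has weight $1$, and the other pairs between the stars have weight $1-1/r$ or $1+1/r^2$.

In both networks each leaf has degree $r^2+r+1$, and the cut between the stars has weight $r^2+2r$. Hence $K\le2r^2$ and $\Gamma\le4r^2$ in both. Thomson's principle along the star edges gives $\|u\|^2,\|v\|^2\le r^{-3}$. So $\theta\le2r^{-3}\le1/4$, and Lemma~\ref{lem:test} gives $n\ge\frac14r^6\log2$.
\end{proof}

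\end{document}
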